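# Weak Convergence of Interpolated Functional Data on Refining Grids: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The theorem of Nagy, Gijbels and Hlubinka on linear interpolants of independent, identically distributed continuous random functions is derived from one elementary inequality. If the mesh of the observation grids vanishes in probability, the interpolants converge in distribution, and their empirical measures converge weakly in probability. The latter convergence is almost sure if the averaged mesh vanishes almost surely, which is automatic when such grids are deterministic or independent. Examples show that the almost sure assertion of the original theorem fails for some dependent grids, and that the averaged condition characterizes the designs for which it holds for every sampling distribution.

**Keywords:** data depth, empirical measure, functional data, interpolation, weak convergence

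**2020 MSC:** 60B10, 62G20, 62R10

## 1. Introduction: Interpolated Curves and Their Empirical Measure

A functional observation is modelled as a continuous curve on a compact interval. What is recorded about the curve depends on which of two sampling models is adopted.

In the **complete design** the whole trajectory is available; see Ramsay and Silverman (2005) for the methodology. The empirical measure of a random sample then converges weakly, almost surely, to the sampling distribution (Varadarajan, 1958).

In the **discrete design** each curve is recorded on a finite, possibly random, grid and has to be reconstructed. Claeskens et al. (2014) used interpolation on fixed grids in their study of depth. Nagy, Gijbels and Hlubinka (2016, Theorem 1) considered arbitrary grids whose mesh vanishes in probability. Their theorem asserts that (i) the linear interpolants converge in distribution, and (ii) their empirical measures converge weakly almost surely. Later work treats laws of large numbers (Nagy and Gijbels, 2017), noisy curves (Nagy and Ferraty, 2019) and regression (Forzani et al., 2020). Wynne and Nagy (2021) take the conclusion of (ii) as the hypothesis of a consistency theorem for depth.

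This note gives a short proof based on a single inequality between indicators. Its expectation gives (i), and its average over the sample gives (ii). The only limit theorems needed are the portmanteau theorem and the strong law for bounded real random variables. Tightness, finite-dimensional distributions and moduli of continuity of the random curves do not enter. Neither do the theorems of Slutsky and Varadarajan, on which a comparison of each interpolant with its own curve would rely. The original proof is in a supplement that we could not consult, so we make no line-by-line comparison with it.

One qualification is necessary. We prove (i) exactly as published. Assertion (ii), read literally with no restriction on the dependence between grids, **is false** (Example 1). We prove it whenever the averaged mesh vanishes almost surely, and these are precisely the designs for which it holds for all sampling distributions (Example 2). They include all deterministic grids and all independent grids that satisfy the published hypothesis. Under that hypothesis alone, we show that (ii) holds in probability.

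The ingredients are classical. The reduction to countably many strong laws is the idea behind Varadarajan's theorem. Open sets are exhausted by finite unions of balls in Billingsley (1999, Section 2), and are approximated from inside in the proof of the extended continuous mapping theorem (Billingsley, 1968, Theorem 5.5). What we add is the observation that one such exhaustion handles sampling and interpolation together.

Section 2 contains the theorem and the examples, and Section 3 draws the consequence for data depth. The proof of the theorem is given in the Appendix.

## 2. Weak Convergence of Interpolated Functions

Fix $K\in\mathbb N$ and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^K$. Write $\mathcal C$ for the separable Banach space of continuous maps $[0,1]\to\mathbb R^K$ with the uniform norm $\|\cdot\|_\infty$, and $B(z,r)$ for its open balls. Let $\mathcal P(\mathcal C)$ be the set of Borel probability measures on $\mathcal C$, and $d$ the Prokhorov metric, which metrizes weak convergence. Random elements are defined on $(\Omega,\mathcal F,\mathbb P)$, and $\mathbb I[\cdot]$ denotes an indicator.

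Let $X_1,X_2,\dots$ be independent copies of $X\sim P\in\mathcal P(\mathcal C)$. The curve $X_n$ is observed on the $n$th row of an array
$$0\le T_{1,n}\le\dots\le T_{m_n,n}\le 1 .$$
The points and their number $m_n\ge1$ may be random. They may depend on the other rows and on the curves. With $T_{0,n}=0$ and $T_{m_n+1,n}=1$, the mesh of the row and the averaged mesh are
$$\nu(n)=\max_{0\le j\le m_n}(T_{j+1,n}-T_{j,n}),\qquad \bar\nu_n=\frac1n\sum_{i=1}^n\nu(i).$$

The interpolant $\tilde X_n$ equals $X_n$ at $T_{1,n},\dots,T_{m_n,n}$, is affine between consecutive points, and is constant on $[0,T_{1,n}]$ and on $[T_{m_n,n},1]$. Each $\tilde X_n(t)$ is measurable, so $\tilde X_n$ is a random element of $\mathcal C$. By construction, for every $t\in[0,1]$,
$$\tilde X_n(t)\ \text{ is a convex combination of values } X_n(s) \text{ with } |s-t|\le\nu(n). \tag{1}$$
The empirical measures of the curves and of the interpolants are
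$$P_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \tilde P_n=\frac1n\sum_{i=1}^n\delta_{\tilde X_i}.$$

We use two textbook results.

- **Portmanteau theorem** (Billingsley, 1999, Theorem 2.1). In $\mathcal P(\mathcal C)$, $Q_n\xrightarrow{w}Q$ if and only if $\liminf_n Q_n(G)\ge Q(G)$ for all open $G$.
- **Strong law** (Chung, 2001, Theorem 5.1.2). If $\xi_1,\xi_2,\dots$ are pairwise independent with values in $[0,1]$, then $n^{-1}\sum_{i=1}^n(\xi_i-\mathrm E\,\xi_i)\to0$ almost surely.

The hypothesis of Nagy, Gijbels and Hlubinka (2016) is
$$\nu(n)\xrightarrow[n\to\infty]{\mathbb P}0. \tag{D}$$
Since $0\le\nu(n)\le1$, it is equivalent to $\mathrm E\,\nu(n)\to0$. The averaged condition is
$$\bar\nu_n\xrightarrow[n\to\infty]{\text{a.s.}}0. \tag{A}$$
For the usual designs, (A) asks for nothing beyond (D).

**Lemma 1.** *Condition (A) holds if $\nu(n)\to0$ almost surely. It also holds if (D) is satisfied and the variables $\nu(n)$ are pairwise independent.*

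*Proof.* Averages of a null sequence tend to zero, which gives the first claim. In the second case $\mathrm E\,\bar\nu_n\to0$ for the same reason, and $\bar\nu_n-\mathrm E\,\bar\nu_n\to0$ almost surely by the strong law. $\square$

Thus (D) implies (A) for deterministic rows and for independent rows, including the random design in Lemma 1 of Nagy, Gijbels and Hlubinka (2016). It does so for nested rows as well, since $\nu(n)$ is then monotone.

**Theorem 1.** *Let $X_1,X_2,\dots$ be independent copies of $X\sim P\in\mathcal P(\mathcal C)$, observed on an arbitrary array as above.*

*(i) Under (D), $\tilde X_n$ converges in distribution to $X$.*

*(ii) Under (A), and in particular under (D) with deterministic or independent rows,*
$$\mathbb P\big(\tilde P_n\xrightarrow{w}P\big)=1 .$$
*The same is true if (D) holds and the interpolants $\tilde X_n$ are pairwise independent.*

*(iii) Under (D), $d(\tilde P_n,P)\to0$ in probability.*

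The proof is in the Appendix. The following examples show that

- (D) alone does not give almost sure convergence (Example 1);
- no condition on the array weaker than (A) gives it for every $P$ (Example 2).

**Example 1.** We use a block version of the standard sequence that converges in probability but not almost surely. Let $K=1$ and $P=\delta_f$ with $f(t)=t$. Take independent events $E_1,E_2,\dots$ with $\mathbb P(E_k)=1/k$. For $2^{k-1}\le n<2^k$ put $m_n=n$ and
$$T_{j,n}=\begin{cases} j/(2n) & \text{on } E_k,\\ j/n & \text{otherwise,}\end{cases}\qquad j=1,\dots,n .$$
Then $\mathbb P(\nu(n)>1/n)\le1/k$, so (D) holds.

The set $G=\{x\in\mathcal C: x(1)>1/2\}$ is open and $P(G)=1$. On $E_k$, all $2^{k-1}$ interpolants of the $k$th block satisfy $\tilde X_n(1)=1/2$, and hence $\tilde P_{2^k-1}(G)<1/2$. By the second Borel–Cantelli lemma, almost surely infinitely many $E_k$ occur. The portmanteau theorem therefore gives
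$$\mathbb P\big(\tilde P_n\xrightarrow{w}P\big)=0 .$$

**Example 2.** Take any array, and let $P=\delta_f$ with $f(t)=(t^2,0,\dots,0)$. A point mass at a parabola also appears, for another purpose, in Example 4 of Nagy, Gijbels and Hlubinka (2016).

At the midpoint of a gap of length $h$ between two observation points, the interpolation error is $h^2/4$. For the boundary gaps $[0,h]$ and $[1-h,1]$, the errors at $0$ and $1$ are $h^2$ and $h(2-h)\ge h^2$, respectively. Hence
$$\|\tilde X_n-f\|_\infty\ge\nu(n)^2/4 .$$
Fix $\eta>0$ and put $G=B(f,\eta^2/4)$. Then $\tilde X_i\in G$ implies $\nu(i)<\eta$, so
$$\bar\nu_n\le\eta+1-\tilde P_n(G).$$
At any outcome where $\tilde P_n\xrightarrow{w}P$ we have $\tilde P_n(G)\to1$. Since $\eta$ is arbitrary, $\bar\nu_n\to0$ at that outcome.

Together with Theorem 1, this shows that *an array yields almost sure weak convergence of $\tilde P_n$ for every $P$ if and only if it satisfies (A).*

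## 3. Application to Depth for Functional Data

A depth $D(x;P)$ measures how central a curve $x$ is relative to $P$. Following Nagy, Gijbels and Hlubinka (2016, Section 4), call $D$ *weakly continuous at $P$* if
$$\Delta(Q)=\sup_{x\in\mathcal C}|D(x;Q)-D(x;P)|$$
tends to zero as $Q\xrightarrow{w}P$. Their consistency result, Theorem 3 of that paper, rests on assertion (ii). It now takes the following form.

**Theorem 2.** *In the setting of Theorem 1, let $D$ be weakly continuous at $P$. Then $\Delta(\tilde P_n)\to0$ almost surely under (A), and in outer probability under (D).*

*Proof.* The map $\Delta$ vanishes at $P$ and is continuous there with respect to $d$. Apply parts (ii) and (iii) of Theorem 1. $\square$

## Appendix: Proof of Theorem 1

Fix a countable dense set $Z\subset\mathcal C$. Call $B(z,r)$ *basic* if $z\in Z$ and $r>0$ is rational. Let $\mathcal V$ be the countable family of finite, possibly empty, unions of basic balls.

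**The inequality.** Let $G\subset\mathcal C$ be open and $\varepsilon>0$. The basic balls $B(z,r)$ with $B(z,2r)\subset G$ cover $G$. Indeed, given $x\in G$, take a rational $r>0$ with $B(x,3r)\subset G$ and any $z\in Z\cap B(x,r)$. This cover is countable, so finitely many of its balls have a union $V\in\mathcal V$ with
$$V\subset G,\qquad P(V)\ge P(G)-\varepsilon. \tag{2}$$
Their centres are uniformly continuous. Choose $\delta>0$ such that, for each of these finitely many balls $B(z,r)$, we have $\|z(s)-z(t)\|\le r$ whenever $|s-t|\le\delta$. Neither $V$ nor $\delta$ is random.

Suppose that $X_n$ lies in one of these balls $B(z,r)$ and that $\nu(n)\le\delta$. For $|s-t|\le\nu(n)$,
$$\|X_n(s)-z(t)\|\le\|X_n-z\|_\infty+r .$$
By (1), the same bound holds for $\|\tilde X_n(t)-z(t)\|$, for every $t$. Hence $\tilde X_n\in B(z,2r)\subset G$. It follows that, for every $n$ and at every outcome,
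$$\boxed{\ \mathbb I[\tilde X_n\in G]\ \ge\ \mathbb I[X_n\in V]-\nu(n)/\delta\ } \tag{3}$$
because the right-hand side is nonpositive when $X_n\notin V$ or $\nu(n)>\delta$.

**Part (i).** Take expectations in (3). By (D) and (2),
$$\liminf_n\mathbb P(\tilde X_n\in G)\ge P(V)\ge P(G)-\varepsilon .$$
As $G$ and $\varepsilon$ are arbitrary, the portmanteau theorem gives (i).

**Part (ii).** Average (3) over the first $n$ indices:
$$\tilde P_n(G)\ge P_n(V)-\bar\nu_n/\delta. \tag{4}$$
By the strong law and the countability of $\mathcal V$, there is an event $\Omega_0$ of probability one on which $P_n(W)\to P(W)$ for all $W\in\mathcal V$. This event does not depend on $G$ or $\varepsilon$. At each outcome in $\Omega_0$ with $\bar\nu_n\to0$, (4) and (2) give
$$\liminf_n\tilde P_n(G)\ge P(G)-\varepsilon$$
for all open $G$ and all $\varepsilon>0$, so $\tilde P_n\xrightarrow{w}P$. This proves (ii) under (A), and Lemma 1 covers deterministic and independent rows.

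If instead (D) holds and the $\tilde X_n$ are pairwise independent, apply the strong law to $\mathbb I[\tilde X_n\in W]$. Almost surely, for all $W\in\mathcal V$,
$$\liminf_n\tilde P_n(W)=\liminf_n\frac1n\sum_{i=1}^n\mathbb P(\tilde X_i\in W)\ge P(W),$$
where the inequality follows from (i) because $W$ is open. By (2), the bound $\liminf_n\tilde P_n(G)\ge P(G)$ then holds for all open $G$ on the same event.

**Part (iii).** Under (D) we have $\mathrm E\,\bar\nu_n\to0$. Every subsequence therefore has a further subsequence along which $\bar\nu_n\to0$ almost surely. Along it, the argument following (4) gives $d(\tilde P_n,P)\to0$ almost surely. This is the subsequence criterion for convergence in probability. $\square$
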